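# Using Stated Choices as Types: A Short Proof of Identification by Matching on Stated Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much work does it take to prove that probabilistic stated choices identify counterfactuals for actual choices? This note gives a short, self-contained proof of the main result of Méango (2023) and of its extension to measurement error. Without error, one substitution identifies all three parameters of interest, in any dimension. With error, the appeal to Kotlarski's lemma is replaced by the observation that a ratio of characteristic functions has derivative zero. The conditions left implicit in the original statements are spelled out.

**Keywords:** Stated preference; control function; repeated measurements.

**JEL codes:** C14, C25, D84.

## 1 Introduction

Many surveys ask respondents for the chance that they would choose an option in a hypothetical scenario (Blass et al., 2010). The answers can predict behaviour poorly and still reveal which respondents are alike. Méango (2023), called *the source* below, turns this observation into an identification theorem. Its main result, Proposition 1, uses the answers as a control function in the sense of Heckman and Robb (1985). It recovers a mean squared bias, a counterfactual demand in the manner of Chernozhukov et al. (2013), and the average structural function of Blundell and Powell (2004). Its Proposition 2 allows for errors in the answers.

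The source argues Proposition 1 for scalar heterogeneity and a common scenario, and leaves the general case to analogy. Méango et al. (2026) shorten the argument for the average structural function, with fixed scenarios and finitely many attribute values. For Proposition 2, the source imports a version of the lemma of Kotlarski (1967) from Evdokimov (2010).

This note proves both propositions directly, in about ten lines each. Beyond the basic rules of conditioning, it uses two textbook facts. A characteristic function determines its distribution. The characteristic function of an integrable variable is differentiable, with derivative at zero equal to $\mathrm i$ times the mean.

Some care with the statements is needed. The source relies on overlap and on exogenous scenarios without listing either in full, and its first two parameters must be read in a particular way when unconfoundedness is not imposed. These points are made explicit below, and counterexamples show that they cannot be ignored.

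Section 2 treats exact answers and Section 3 noisy ones. Section 4 compares the proofs with earlier ones, and Section 5 concludes. Appendix A covers the reading of the source in which its conditions concern supports and its functions are continuous. Appendix B contains the counterexamples.

## 2 Identification in the Absence of Measurement Error

### 2.1 Econometric Framework

A respondent has observed attributes $X$ with support $\mathcal X$, an observed group label $G$, and an unobserved type $\eta$ with support $\mathcal H\subseteq\mathbb R^d$. Each group has positive probability, and all functions are Borel. With an unobserved shock $\nu^r$, the actual choice and the structural demand are

$$
D=I\{S^r(X,\eta)\ge\nu^r\},\qquad m^r(x,n)=\Pr\bigl(\nu^r\le S^r(x,n)\mid\eta=n\bigr).
$$

The take-up rate of type $n$ at attributes $x$ is

$$
q(x,n)=\mathbb E(D\mid X=x,\eta=n).
$$

Within group $j$, these functions are written $m^r_j$ and $q_j$.

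Before choosing, the respondent faces scenarios $X_0,\dots,X_T$ and states the probabilities

$$
P_t=m(X_t,\eta),\qquad t=0,\dots,T,
$$

where $m$ is unknown and need not equal $m^r$. The scenarios $X_1,\dots,X_T$ take values in a compact set $\mathcal C\subseteq\mathcal X$. Write

$$
Z=(X_1,\dots,X_T),\qquad P=(P_1,\dots,P_T)=m(Z,\eta),\qquad W=(Z,P).
$$

Thus $W$ records the questions and answers, scenario $0$ excepted.

A parameter is *identified* if it takes the same value in any two structures that satisfy the assumptions and generate the same distribution of observables. Functions of $x$ are compared $F_X$-almost everywhere, hence at every mass point.

### 2.2 Main Identification Result

The three parameters are

$$
\begin{aligned}
MSB(x)&=\mathbb E\bigl[(q(X,\eta)-m(X,\eta))^2\mid X=x\bigr],\\
F_{D\langle j,k\rangle}&=\mathbb E\bigl[q_j(X,\eta)\mid G=k\bigr],\\
\mu^r(x)&=\mathbb E\bigl[m^r(x,\eta)\bigr].
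\end{aligned}\tag{2.1}
$$

**Assumption 1.** $\nu^r$ is independent of $X$ given $\eta$.

Under Assumption 1 we may take $q=m^r$. If it holds within group $j$, we may take $q_j=m^r_j$.

The source writes the first two parameters with $m^r$ and $m^r_j$, but claims identification without Assumption 1. Its formulas (2.9) and (2.10) in fact concern $q$ and $q_j$, and the claim is false for $m^r$ (Appendix B.1). The definitions in (2.1) cover both valid readings: take-up rates without Assumption 1, and structural demands with it.

For intuition, suppose everyone faces the same scenario and different types answer differently. An answer is then a name for a type. The averages in (2.1) do not depend on how types are named, so they can be computed from the answers. With random scenarios a type has several names, which does no harm.

**Assumption 2.**

1. For almost every value $z$ of $Z$, the map $n\mapsto m(z,n)$ is one-to-one on $\mathcal H$.
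2. $Z$ is independent of $(D,G)$ given $(X,\eta)$.

Part 1 is the source's invertibility condition, without continuity and without requiring $T=d$. Part 2 holds for the fixed or randomised scenarios that the source describes. Its displayed condition, independence from $\eta$ alone, is not enough (Appendix B.2).

The source asks for invertibility only at designs of rank $d$, so such designs must occur. If a randomised survey also draws other designs, discard the respondents who receive them. This leaves the distribution of $(D,X,G,\eta)$ unchanged, and Assumptions 2 and 3 then refer to those retained.

Define the observable regressions

$$
\begin{aligned}
a(x,w)&=\mathbb E(P_0\mid X_0=x,W=w),\\
b(x,w)&=\mathbb E(D\mid X=x,W=w),
\end{aligned}
$$

and let $b_j$ be the analogue of $b$ within group $j$. The data must determine these regressions where they are evaluated.

**Assumption 3 (Overlap).** Each condition is required only for the parameter named, with $\ll$ denoting absolute continuity.

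1. For $MSB$: $F_{X,W}\ll F_{X_0,W}$.
2. For $F_{D\langle j,k\rangle}$: $F_{X,W\mid G=k}\ll F_{X,W\mid G=j}$.
3. For $\mu^r$: $F_X\otimes F_W\ll F_{X,W}$.

In the setting of Méango et al. (2026), part 3 is their Assumption 3(1). Full support and continuity can be used instead (Appendix A). Full support alone cannot (Appendix B.3).

**Proposition 1.** *Under Assumptions 2 and 3, $MSB$ and $F_{D\langle j,k\rangle}$ are identified from the distribution of $(D,X,G,X_0,P_0,W)$:*

$$
\begin{aligned}
MSB(x)&=\mathbb E\bigl[(b(X,W)-a(X,W))^2\mid X=x\bigr],\\
F_{D\langle j,k\rangle}&=\mathbb E\bigl[b_j(X,W)\mid G=k\bigr].
\end{aligned}\tag{2.2}
$$

*If Assumption 1 holds as well, $\mu^r$ is identified from the distribution of $(D,X,W)$:*

$$
\mu^r(x)=\int\mathbb E(D\mid X=x,Z=z,P=p)\,dF_{Z,P}(z,p).\tag{2.3}
$$

*Proof.* For almost every $(z,p)$, the conditional distribution of $\eta$ given $W=(z,p)$ is carried by $\{n:m(z,n)=p\}$. By Assumption 2(1), it is therefore a point mass. Calling its mean $e(z,p)$, we have $\eta=e(W)$ almost surely.¹

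Hence $P_0=m(X_0,e(W))$ and, by Assumption 2(2),

$$
\mathbb E(D\mid X,Z,\eta)=q(X,e(W)).
$$

The right side depends only on $(X,W)$, which is a function of $(X,Z,\eta)$, so it also equals $\mathbb E(D\mid X,W)$. The same holds within group $j$. Thus

$$
\begin{gathered}
a(x,w)=m(x,e(w)),\qquad b(x,w)=q(x,e(w)),\\
b_j(x,w)=q_j(x,e(w))
\end{gathered}\tag{2.4}
$$

are versions of the three regressions. Substituting $\eta=e(W)$ in (2.1) gives (2.2), and gives (2.3) when $q=m^r$. By Assumption 3, all other versions give the same values. ∎

¹ *As the mean of a regular conditional distribution, $e$ is measurable. On the exceptional null set, assign it any fixed value in $\mathcal H$.*

## 3 Identification in the Presence of Measurement Error

The analyst now sees reports $P_t^*$ in place of $P_t$. Call $Q=(X_0,\dots,X_T)$ the *questionnaire*, and write $V=(D,X,G)$, with $G$ coded numerically.

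**Assumption 4 (Noisy reports).** For a known, continuous and strictly monotone function $L$,

$$
L(P_t^*)=H_t+\epsilon_t,\qquad H_t=L(m(X_t,\eta)),\qquad t=0,\dots,T.
$$

1. Given $Q$, the variables $\epsilon_0,\dots,\epsilon_T$ and $(V,\eta)$ are mutually independent, and $\epsilon_t$ has characteristic function $\phi(\cdot\mid X_t)$.
2. For each $x$, $\phi(\cdot\mid x)$ has no real zeros and belongs to a distribution with mean zero.
3. If a Borel set $B\subseteq\mathcal C$ has $\Pr(X_t\in B)>0$ for some $t$, then $\Pr(X_j=X_k\in B)>0$ for some $j\ne k$.

Parts 1 and 2 correspond to the source's Assumption 3. Independence of the errors from $V$ is not listed there, but is used in its Equation (3.3). Part 3 is its requirement that scenarios be repeated, imposed here only on $\mathcal C$. Appendix A allows the repetitions to have probability zero.

Take two structures that generate the same data, and mark the second with a tilde. Let $\psi(\omega,s)$ be the characteristic function of $(V,H_0,\dots,H_T)$ given $Q=(x_0,\dots,x_T)$, and put $r=\tilde\phi/\phi$. By part 1, the conditional characteristic function of $(V,L(P_0^*),\dots,L(P_T^*))$ is $\psi(\omega,s)\prod_t\phi(s_t\mid x_t)$. It is the same in both structures. So for almost every questionnaire, and all $(\omega,s)$,

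$$
\psi(\omega,s)=\tilde\psi(\omega,s)\prod_{t=0}^T r(s_t\mid x_t).\tag{3.1}
$$

It remains to see that $r=1$. Consider such a questionnaire with $x_j=x_k=x$ for some $j\neq k$, so that $H_j=H_k$. Write $r$ for $r(\cdot\mid x)$. In (3.1), set $s_j=u+v$, $s_k=-v$, and all other arguments to zero. Then $\psi$ and $\tilde\psi$ depend on $u$ alone, and are nonzero for $u$ near $0$. For such $u$, the product $r(u+v)r(-v)$ therefore does not depend on $v$. Comparing with $v=0$,

$$
r(u+v)\,r(-v)=r(u)\qquad\text{for all }v\in\mathbb R.
$$

Differentiate at $u=0$. Both error distributions have mean zero, so

$$
r'(v)\,r(-v)=r'(0)=0.
$$

Since $r$ has no zeros, $r'\equiv0$, and so $r\equiv r(0)=1$.

Now apply part 3 to $B=\{x\in\mathcal C:r(\cdot\mid x)\not\equiv1\}$, which is Borel because rational arguments suffice to define it. We have just shown that $\Pr(X_j=X_k\in B)=0$ whenever $j\ne k$. Hence almost surely no scenario lies in $B$. Equation (3.1) then reads $\psi=\tilde\psi$, provided that $s_0=0$ or $x_0\in\mathcal C$. Characteristic functions determine distributions and $L$ is invertible, which proves the first sentence of the next proposition.

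**Proposition 2.** *Under Assumption 4, the distribution of $(D,X,G,Q,P_0^*,\dots,P_T^*)$ identifies the distribution of $(D,X,G,X_0,W)$, and its joint distribution with $P_0$ on the event $\{X_0\in\mathcal C\}$. If Assumptions 2 and 3 also hold, it identifies $F_{D\langle j,k\rangle}$, and $MSB(x)$ for $x\in\mathcal C$. If Assumption 1 holds too, it identifies $\mu^r$.*

The remaining sentences follow from Proposition 1. There, $P_0$ enters only through $a$, and $MSB(x)$ uses $a$ only at $X_0=x$. ∎

The first sentence does not use invertibility. Questionnaires that lose rank through repetition can therefore serve to identify the errors, and be discarded afterwards.

## 4 Discussion

The idea of matching on stated choices is Méango's. The shortest earlier argument I know for any part of Proposition 1 is in Section 1.3 of Méango et al. (2026). They use a continuous one-to-one map to recover the $\sigma$-algebra of $\eta$, transfer unconfoundedness from $\eta$ to the answers, and apply the usual adjustment formula.

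The proof in Section 2 rests on the same idea with fewer ingredients. It needs neither continuity nor a result on measurable inverses, because a distribution carried by one point is a point mass. It also dispenses with the source's uniform normalisation of the shock. The single substitution (2.4) delivers all three parameters, for general attributes and random scenarios. For $\mu^r$ alone with fixed scenarios, the earlier argument is already a few lines long, and the saving is in prerequisites and not in length.

The larger saving is in Section 3. The usual route differentiates the joint characteristic function of two reports, isolates a logarithmic derivative, integrates it, and deconvolves (Evdokimov, 2010; Evdokimov and White, 2012). Here one identity, (3.1), is used twice. There is no imported lemma, complex logarithm or differential equation beyond $r'=0$, and the dimension plays no role.

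The shorter route also matches the source's hypotheses more closely. Differentiating the joint characteristic function requires integrable reports, while Kotlarski's original lemma requires that the characteristic function of $H_t$ have no zeros. The source assumes neither. Both fail if $L$ is the logit, $m(x,n)=L^{-1}(n)$, and $\eta$ has density $(1-\cos y)/(\pi y^2)$. This distribution has no mean, and its characteristic function is $\max(1-|u|,0)$. Section 3 covers it without change.

The devices in Section 3 have precedents. Taking ratios of characteristic functions across equivalent structures goes back to Kotlarski (1967). Working where the two arguments cancel, so that the latent variable drops out, is the idea of Evdokimov (2010) and Evdokimov and White (2012). Cho et al. (2024) also identify the errors first, in a model with order statistics. Sasvári and Wolf (1987) and Gaillac and Gautier (2021, Theorem 3) give other variants of Kotlarski's lemma, the latter without a first moment for the latent variable. Luo (2026) gives a different argument under tail restrictions. I do not claim that uniqueness of the error distribution is a new fact. The contribution is the short derivation.

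## 5 Conclusion

Once questions and answers are treated as the name of a type, the source's three formulas are its three definitions rewritten. With noisy answers, a repeated scenario forces any two candidate error distributions to coincide, which returns the problem to the case of exact answers.

## Appendix

### A Support Conditions and Continuity

The source states its conditions in terms of supports and evaluates conditional expectations pointwise. Under continuity, that reading gives the same conclusions.

**Overlap.** In place of Assumption 3, suppose that $m$, $q$ and $q_j$ are continuous, with $q=m^r$ under Assumption 1. Suppose also that, for almost every $z$:

- $m(z,\cdot)$ is a homeomorphism of $\mathcal H$ onto its image $I_z$;
- given $Z=z$, the pairs $(X_0,\eta)$ and $(X,\eta)$ have support $\mathcal X\times\mathcal H$, the latter also within each group.

Fix such a $z$. The function $e(z,\cdot)$ agrees almost surely with the inverse of $m(z,\cdot)$, so replace it by that inverse. Then $b(\cdot,z,\cdot)$ in (2.4) is continuous on $\mathcal X\times I_z$.

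Let $\tilde b$ and $\tilde I_z$ come from a second such structure with the same data. For almost every $z$, the two regressions agree on a subset of $\mathcal X\times(I_z\cap\tilde I_z)$ that has conditional probability one. By the support condition, this subset is dense in $\mathcal X\times I_z$. By continuity, they agree on all of $\mathcal X\times(I_z\cap\tilde I_z)$.

Almost surely $P\in I_Z\cap\tilde I_Z$, so $b(x,W)=\tilde b(x,W)$ for every $x$. The same argument applies to $a$ and $b_j$. Hence (2.2) and (2.3) agree across the two structures, and $\mu^r(x)$ is identified at every $x\in\mathcal X$.

**Repetition.** In place of Assumption 4(3), suppose as in the source that $Q$ is independent of $\eta$, and that every $x\in\mathcal X$ is repeated in some questionnaire in the support of $Q$. Suppose also that $L(m(x,n))$ and $\phi(s\mid x)$ are continuous in $x$. Then

$$
\psi(0,s)=\mathbb E\exp\Bigl(\mathrm i\sum_t s_tL(m(x_t,\eta))\Bigr)
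$$

is continuous in the questionnaire. So (3.1) with $\omega=0$ holds throughout the support of $Q$. The argument of Section 3 gives $r(\cdot\mid x)\equiv1$ for every $x\in\mathcal X$, and the whole error-free distribution is identified.

### B Counterexamples

Throughout, $d=T=1$, $\mathcal X=\{1,2\}$ and $m(x,n)=n$. The attribute $X$ is uniform on $\mathcal X$. The shock $\nu^r$ is uniform on $[0,1]$ and independent of $\eta$, so $m^r=S^r$ in each example. The variables $X_0$ and $G$ are independent fair draws, independent of everything else. Unless stated otherwise, $Z=1$, and $\eta$ is uniform on $[0,1]$ and independent of $(X,\nu^r)$.

**B.1 Structural parameters without Assumption 1.** In one structure, $X$ is independent of $\nu^r$ and $S^r\equiv1/4$. In another, $X=1+I\{\nu^r>1/2\}$, with $S^r(1,\cdot)=1/8$ and $S^r(2,\cdot)=5/8$. In both, $D$ is independent of the other observables and has mean $1/4$, so the data coincide.

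Defined with $m^r$ in place of $q$, the counterfactual demand is $1/4$ in the first structure and $3/8$ in the second. The corresponding values of $MSB(1)$ are $1/12+1/16$ and $1/12+9/64$.

**B.2 Scenarios independent of the type only.** Let $X$ be independent of $\nu^r$, and let $S^r\equiv1/2$. Set $Z=2$ if $X=1$ and $D=1$, and $Z=1$ otherwise. Then Assumption 1 holds, $Z$ is independent of $\eta$, and both values of $Z$ occur with $X=1$. Yet the right side of (2.3) at $x=1$ is $\Pr(Z=2)=1/4$, whereas $\mu^r(1)=1/2$.

**B.3 Full support without overlap or continuity.** Let $\nu^r$ be independent of $(X,\eta)$. Given $X=1$, let $\eta$ be uniform on $[0,1]$. Given $X=2$, let $\eta$ be carried by the rationals in $[0,1]$, each with positive mass. The support of $(X,\eta)$ is $\mathcal X\times[0,1]$.

Start from $S^r\equiv1/4$, and raise $S^r(1,n)$ to $3/4$ at rational $n$. The data do not change, but $\mu^r(1)$ moves from $1/4$ to $1/2$.
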